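# The value of disaggregate information: randomized decomposition with Õ(nS^{3/4} + S²) second-stage solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-stage stochastic programming problem with $n$ first-stage variables and $S$ scenarios. A cutting-plane method applied to the aggregate model solves $\widetilde O(nS)$ second-stage problems, and in the worst case no method that sees only aggregate cuts does better.

We show that a randomized method applied to the disaggregate model needs only $\widetilde O(nS^{3/4}+S^2)$. The recourse functions may be arbitrary bounded convex functions on a bounded, full-dimensional domain. The objective and the constraints may contain monotone, convex, Lipschitz risk functions. Optimality and the risk constraints hold within $\epsilon$, and $\epsilon$ enters the bound only through logarithms. For risk-neutral and CVaR-constrained problems, partial aggregation gives a saving of $\min\{S^{1/4},n^{1/5}\}$, up to logarithms, for every $S$.

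We count second-stage solves only, and assume that master computations are exact.

**Keywords.** stochastic programming, risk-averse models, decomposition, cutting-plane methods, oracle complexity.

## 1 Introduction

In this paper we ask how many second-stage problems a decomposition method has to solve, and whether disaggregate information reduces this number.

Fábián [15] compares the aggregate and the disaggregate model. He shows how the on-demand accuracy approach of Oliveira and Sagastizábal [19] keeps the information of the latter inside a method for the former, and he extends the approach to risk-averse problems. Its purpose is to reduce the number of *substantial* iterations, in which all $S$ second-stage problems are solved. Computational results are favourable [24], but the convergence theory does not show a worst-case saving.

The benchmark is $nS$. A good cutting-plane method needs $\widetilde O(n)$ aggregate cuts, each costing $S$ solves, and $\Omega(n)$ aggregate cuts are necessary. We show that
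$$\widetilde O\big(nS^{3/4}+S^2\big)$$
solves suffice, under the boundedness assumptions of Section 3. This is $\widetilde O(nS^{3/4})$ whenever $S\le n^{4/5}$. Thus the saving does not require a long list of scenarios. It is a power of $n$ already for $S=n^{0.01}$, and it needs no smoothness, sparsity, or similarity between scenarios.

The result follows from a general theorem. Given separation oracles for $S$ convex sets in $\mathbb R^d$ whose intersection is bounded and contains a ball of known radius, a point of the intersection can be found with $\widetilde O(dS^{3/4}+S^2)$ calls.

The paper is organized as follows. Section 2 reviews earlier work, states the general theorem, and outlines the method. Section 3 applies the theorem to risk-averse two-stage problems. Section 4 discusses its limits. The method is described and analysed in the Appendix.

## 2 Two-stage models and the count of second-stage problems

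Let $X\subset\mathbb R^n$ be the first-stage domain, and let $q_1,\dots,q_S$ be the convex recourse functions, with probabilities $p_1,\dots,p_S>0$. A *solve* takes a scenario $s$ and a point $x\in X$, and returns $q_s(x)$ with a subgradient. This is the only access to the recourse functions.

The notation $\widetilde O$ hides factors polynomial in the logarithms of the dimension, of $S$, of the ratios $R/r$ and $R/\epsilon$ introduced below, and of the inverse failure probability.

### 2.1 Aggregate and disaggregate information: an overview

The L-shaped method [23] adds one aggregate cut in an iteration, and the multicut method [5] adds one cut for each scenario. A method that sees only aggregate cuts is a first-order method for $\sum_s p_sq_s$. Its worst-case number of iterations is therefore of order at least $n\log(1/\epsilon)$, even if it is randomized [18], [9]. This order is attained, up to logarithms, by the methods of [21] and [22].

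Several methods avoid solving all second-stage problems in each iteration. Blanchot et al. [8] solve them in batches. Birge, Lu and Zhou [6] analyse a sampled regularized L-shaped method. For nonsmooth finite sums and maxima, the bounds of [25] and [10] are polynomial in $1/\epsilon$.

Fewer bounds are logarithmic in $1/\epsilon$. Dong et al. [14] need $\widetilde O(\sum_s d_s)$ subgradients when the $s$th function depends on only $d_s$ variables. This is again $nS$ for general recourse functions. Clarkson's reweighting method [11], and its streaming version [4], examine every constraint in each of about $n$ rounds. We know of no published bound, polylogarithmic in $1/\epsilon$, that improves on $nS$ by a polynomial factor for general convex recourse functions.

### 2.2 The disaggregate model as an intersection of convex sets

The disaggregate model has one variable $\vartheta_s$ and one convex constraint $\vartheta_s\ge q_s(x)$ for each scenario. Everything else in it is known to the master. This suggests the following abstraction.

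Let $C\subset[-R,R]^d$ be a known closed convex set, and let $K_1,\dots,K_S\subset\mathbb R^d$ be closed convex sets. A *call* to $K_s$ at a point $y\in C$ either confirms that $y\in K_s$, or returns $a\ne0$ such that $a^T(x-y)\le0$ for all $x\in K_s$. Put
$$K=C\cap K_1\cap\dots\cap K_S .$$

**Theorem 1** *Given $0<r\le R$ and $0<\delta<1$, there is a randomized method that makes $\widetilde O(dS^{3/4}+S^2)$ calls and has the following property. If $K$ contains a Euclidean ball of radius $r$, then with probability at least $1-\delta$ the method returns a point of $K$. Only $\widetilde O(d/S^{1/4}+S)$ of its iterations are substantial, that is, sweeps over all the sets.*

The proof is in the Appendix.

### 2.3 Efficiency considerations

The master problem proposes the centre of an ellipsoid inscribed in the current outer approximation. We test this point on about $B=S^{3/4}$ scenarios. If one of them objects, we obtain a cut. This happens only $\widetilde O(d)$ times, at a total cost of $\widetilde O(dB)$.

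If none objects, we test all scenarios. A few of them may still reject the point. Waiting for a point that all accept could take about $d$ substantial iterations, so we return an average of the substantial iterates.

To show that the average lies in $K_s$, we move the mass of each iterate rejected by $s$ to the preceding iterate. This causes an error. The sampling probabilities, together with small transfers of mass between accepted iterates, make the errors largely cancel. After $E$ substantial iterations the remaining error is about $d/\sqrt{EB}$, in a suitable norm.

The tests are made at random points near each iterate. They therefore certify small ellipsoids, which together provide a margin of about $E/\sqrt d$. The method works in phases, and the margin certified in one phase absorbs the error of the next. For this, $E\approx d/B^{1/3}$ suffices. Balancing $dB$ against $ES$ gives $B=S^{3/4}$.

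Several ingredients are borrowed:

- The master problem is that of the inscribed ellipsoid method [21], with a regularizer resembling the hyperbolic entropy of [16].
- The norm comes from the equation for Gaussian barycentres [1].
- The cancellation of errors follows the pattern of approachability [7] and balancing games [20], with reweighted sampling as in [11].
- The ridge estimates are akin to those of online row sampling [12].
- Inner approximations of the individual sets are also used in [14].

## 3 Risk-averse two-stage stochastic programming

### 3.1 General risk functions

Write $q(x)=(q_1(x),\dots,q_S(x))$, and consider
$$\min\; c^Tx+\mathcal G_0(q(x))\quad\text{such that}\quad x\in X,\quad \mathcal G_i(q(x))\le0\ \ (i=1,\dots,m).\tag{1}$$
We make the following assumptions.

*(a)* The functions $\mathcal G_i:\mathbb R^S\to\mathbb R$ are known, convex, nondecreasing, and 1-Lipschitz in the maximum norm. Moreover $\mathcal G_0(0)=0$.

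*(b)* The known compact convex set $X\subset[-R,R]^n$ contains a ball of radius $r$.

*(c)* The functions $q_s$ are continuous and convex on $X$, and $|q_s(x)|\le R$ and $|c^Tx|\le R$ hold there.

*(d)* Problem (1) is feasible.

Assumption *(a)* covers the expectation and the CVaR constraint of Ahmed [2]. It also covers the increasing convex order constraint of Dentcheva and Martinez [13], written with the IC-measure of [15].

An *$\epsilon$-solution* is a point $x\in X$ that violates each risk constraint by at most $\epsilon$, and whose objective value exceeds the optimum by at most $\epsilon$.

**Theorem 2** *Under assumptions (a)–(d), and for $0<\epsilon\le R$, an $\epsilon$-solution of (1) can be found with probability at least $1-\delta$ using $\widetilde O(nS^{3/4}+S^2)$ solves.*

**Proof.** We work with $(x,\vartheta)\in\mathbb R^{n+S}$. For a level $t$, let
$$C=\{x\in X,\ \|\vartheta\|_\infty\le2R,\ c^Tx+\mathcal G_0(\vartheta)\le t,\ \mathcal G_i(\vartheta)\le\epsilon\ (i\ge1)\},\qquad K_s=\{x\in X,\ q_s(x)\le\vartheta_s\}.$$
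One solve implements one call. By monotonicity, a point of $K$ gives an $x$ with objective value at most $t$ and with violations at most $\epsilon$.

Let $x^\star$ be optimal, with value $f^\star\in[-2R,2R]$. Put $\alpha=\epsilon/(16R)$, and let $X'\subset X$ be the ball in *(b)*. For $x\in(1-\alpha)x^\star+\alpha X'$, convexity gives
$$q_s(x)\le q_s(x^\star)+\epsilon/8,\qquad c^Tx\le c^Tx^\star+\epsilon/8 .$$
Suppose that $t\ge f^\star+\epsilon/2$. Then $K$ contains every such $x$ paired with every $\vartheta\in q(x^\star)+[\epsilon/8,3\epsilon/8]^S$. In particular, $K$ contains a ball of radius $\alpha r$.

Apply Theorem 1 at $t=3R$, and then bisect on $[-3R,3R]$. Check each returned point with $S$ solves. Divide the failure probability among the $O(1+\log(R/\epsilon))$ runs. With probability at least $1-\delta$, every run with $t\ge f^\star+\epsilon/2$ succeeds. When the bisection interval has length at most $\epsilon/2$, the point stored at its upper end is an $\epsilon$-solution. Each run costs $\widetilde O((n+S)S^{3/4}+S^2)=\widetilde O(nS^{3/4}+S^2)$ solves. □

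### 3.2 Partial aggregation

The term $S^2$ can be removed when the risk functions are built from expectations. Let $Q(x)$ denote the random recourse value.

**Corollary 3** *Assume (b)–(d). Consider the minimization of $c^Tx+\mathrm E\,Q(x)$ over $X$, with or without a constraint $\mathrm{CVaR}_\beta(Q(x))\le b$. For every $S$, an $\epsilon$-solution can be found with probability at least $1-\delta$ using*
$$\widetilde O\left(\frac{nS}{\min\{S^{1/4},\,n^{1/5}\}}\right)$$
*solves. In the constrained case the hidden factor also depends on $\log(1/\beta)$.*

**Proof.** Divide the scenarios into $G=\min\{S,\lceil n^{4/5}\rceil\}$ groups of nearly equal size. We use the minimization rule [17]
$$\mathrm{CVaR}_\beta(Q)=\min_t\ \{t+\beta^{-1}\mathrm E[Q-t]_+\},$$
and treat $t\in[-R,R]$ as a first-stage variable.

With each group associate two convex functions: the conditional expectations, within that group, of $Q(x)$ and of $t+\beta^{-1}[Q(x)-t]_+$. These functions are bounded by $3R/\beta$, and each is evaluated with at most $\lceil S/G\rceil$ solves. The objective and the constraint involve only weighted averages of them.

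Apply Theorem 2 to these $2G$ functions. Since $G^2=O(nG^{3/4})$, the total cost is $\widetilde O(nG^{3/4}\cdot S/G)$. □

## 4 Conclusion and discussion

Disaggregate information has a worst-case value. A method that uses it selectively solves polynomially fewer second-stage problems than any method that sees only aggregate cuts. This holds even when the scenarios are far fewer than the first-stage variables.

The result has three limits.

- It concerns the number of solves. The master computations are convex problems of polynomial size, which we assume to be solved exactly. The constants are large, and the power of $\log(1/\epsilon)$ is higher than in the aggregate bound. We make no claim about practical running times.
- For general risk functions, Theorem 2 gives no gain when $S\ge n$.
- We do not claim that the exponents $3/4$ and $1/5$ are optimal. In particular, we do not know whether $\widetilde O(n)$ solves suffice when $S$ is a small power of $n$.

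## Appendix

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the unit ball. We assume that $K$ contains a ball of radius $r$, and put
$$A=d\,(1+\ln(R/r)),\qquad \kappa=\frac1{3\ln(1+3d)} .$$

## A The master problem

### A.1 Inscribed ellipsoids with a regularizer

A differentiable convex function $\Phi\ge0$ is *admissible* if $\Phi\le d$ on $K$. Given such a function, and a polytope $P$ with $K\subset P\subset[-R,R]^d$, the master problem is
$$F=\min\ \{-\ln\det D+\Phi(z)\ :\ D=D^T\succ0,\ \ z+D\mathbb B\subset P\}.\tag{2}$$

Let $(z,D)$ be optimal. Scale the inequalities of $P$ that touch the ellipsoid so that they read
$$u_i(x):=a_i^T(x-z)\le1,\qquad |Da_i|=1 .$$
The Karush–Kuhn–Tucker conditions give multipliers $w_i\ge0$ with $\sum_i w_ia_i=-\nabla\Phi(z)$ and $2D^{-1}=DM+MD$, where $M=\sum_iw_ia_ia_i^T$. This linear equation in $M$ has the unique solution $M=D^{-2}$. Hence
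$$\sum_iw_ia_ia_i^T=D^{-2},\qquad \sum_iw_i=d,\qquad \sum_iw_ia_i=-\nabla\Phi(z).\tag{3}$$

**Proposition 4** *Let $(z,D)$ solve (2). Let $(z',D')$, with value $F'$, solve it for the same $\Phi$ and a polytope $P'$ with $K\subset P'\subset P$.*

*(a) $F$ lies in $[-d\ln R,\ A-d\ln R]$, and $\Phi(z)\le A$.*

*(b) For $x\in K$ we have $\sum_iw_i|u_i(x)|\le3d$ and $|u_i(x)|\le|D^{-1}(x-z)|\le3d$.*

*(c) $F'-F\ge\Phi(z')-\Phi(z)-\nabla\Phi(z)^T(z'-z)$.*

*(d) If $P'\subset\{x:a^T(x-y)\le0\}$, where $a\neq0$ and $y\in z+\frac12D\mathbb B$, then $F'\ge F+1/144$.*

**Proof.** *(a)* Hadamard's inequality gives $\det D\le R^d$. The ball contained in $K$ gives $F\le d-d\ln r$. Both claims follow.

*(b)* Since $u_i(x)\le1$, we have $|u_i(x)|\le2-u_i(x)$. By (3) and convexity,
$$\sum_iw_i|u_i(x)|\le2d+\nabla\Phi(z)^T(x-z)\le2d+\Phi(x)\le3d .$$
Put $t=|D^{-1}(x-z)|$. Then $|u_i(x)|\le t$, and $t^2=\sum_iw_iu_i(x)^2\le3dt$.

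*(c)* Put $Z=(D^{-1}D'^2D^{-1})^{1/2}$, $b_i=Da_i$, and $u_i=u_i(z')$. The $b_i$ are unit vectors with $\sum_iw_ib_ib_i^T=I$. Feasibility of $(z',D')$ gives $b_i^TZb_i\le|Zb_i|\le1-u_i$.

By (3), the left-hand side of *(c)* minus its right-hand side equals
$$\Gamma=-\ln\det Z-\sum_iw_iu_i .$$
Summing the feasibility inequalities gives $\operatorname{tr}Z\le d-\sum_iw_iu_i$. Jensen's inequality gives
$$\ln\det Z=\sum_iw_i\,b_i^T(\ln Z)b_i\le\sum_iw_i\ln(1-u_i).$$
Therefore
$$\Gamma\ge\operatorname{tr}Z-d-\ln\det Z\ge0,\qquad \Gamma\ge\sum_iw_i\big(-u_i-\ln(1-u_i)\big).\tag{4}$$

*(d)* We have $F'-F\ge\Gamma$. Put $t=|D^{-1}(z'-z)|$.

Suppose $t\ge1/8$. For $-t\le u<1$ we have $-u-\ln(1-u)\ge u^2/(2+2t)$. The second bound in (4) gives $\Gamma\ge t^2/(2+2t)\ge1/144$.

Suppose $t<1/8$, and scale $a$ so that $|Da|=1$. Then $|ZDa|=|D'a|\le a^T(y-z')\le5/8$. Thus $Z$ has an eigenvalue at most $5/8$. The first bound in (4) gives $\Gamma\ge5/8-1-\ln(5/8)>1/144$. □

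### A.2 The regularizer and the norm generated by a phase

A *record* is a finite family of solutions $(z_e,D_e)$ of problems (2) with admissible regularizers, together with weights $\omega_e>0$ that sum to 1.

Let $k=(e,i)$ run over the touching inequalities of all these solutions. Write $a_k$ and $u_k$ for the corresponding normals and affine functions, and put $\mu_k=\omega_ew_{ei}$. Then $\sum_k\mu_k=d$. The regularizer generated by the record is
$$\Phi(x)=\kappa\sum_k\mu_k\,\varphi(u_k(x)),\qquad \varphi(u)=(1+|u|)\ln(1+|u|)-|u| .\tag{5}$$
Here $\varphi\ge0$, $\varphi''(u)=1/(1+|u|)$, and
$$|u|-1\le\varphi(u)\le|u|\ln(1+|u|).$$
By Proposition 4(b) and the choice of $\kappa$, the function (5) is admissible.

The record also generates a symmetric matrix $T\succ0$ such that
$$\sum_e\omega_eY_e=I,\qquad\text{where}\quad Y_e=(TD_e^{-2}T)^{1/2}.\tag{6}$$
To obtain it, minimize $\sum_e\omega_e\operatorname{tr}(M^TD_e^{-2}M)^{1/2}-\ln|\det M|$ over invertible $M$. This function is coercive and invariant under right multiplication by orthogonal matrices. It therefore has a minimizer $T\succ0$. Differentiating along $T(I+tH)$, with $H$ symmetric, gives $\sum_e\omega_e\operatorname{tr}(Y_eH)=\operatorname{tr}H$, which is (6).

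**Proposition 5**

*(a) If a set $U$ of indices has weight $\sum_{e\in U}\omega_e\ge\alpha$, then $\sum_{e\in U}\omega_eD_e\mathbb B\supset\alpha^2\,T\mathbb B$.*

*(b) $T\succeq\frac r{3d}I$.*

*(c) For any $W_k>0$, the matrix $\Omega=\sum_k(\mu_k/W_k)\,Ta_ka_k^TT$ satisfies $\operatorname{tr}\Omega^{-1}\le\sum_k\mu_kW_k$.*

**Proof.** *(a)* We compare support functions at $T^{-1}\theta$, where $|\theta|=1$. We have
$$|D_eT^{-1}\theta|=|Y_e^{-1}\theta|\ge\theta^TY_e^{-1}\theta\ge1/(\theta^TY_e\theta).$$
By (6) and the Cauchy–Schwarz inequality, $\sum_{e\in U}\omega_e/(\theta^TY_e\theta)\ge\alpha^2$.

*(b)* Apply Proposition 4(b) to antipodal points of the ball in $K$. This gives $\|D_e^{-1}\|\le3d/r$. The matrix square root is monotone, so $Y_e\preceq(3d/r)T$. Now use (6).

*(c)* For $k=(e,i)$ put $b_k=Y_e^{-1}Ta_k$. This is a unit vector. By (3) and (6),
$$\sum_k\mu_kb_k(Ta_k)^T=\sum_e\omega_eY_e=I .$$
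Let $M_1$ have columns $\sqrt{\mu_kW_k}\,b_k$, and let $M_2$ have columns $\sqrt{\mu_k/W_k}\,Ta_k$. Then $M_1M_2^T=I$ and $M_2M_2^T=\Omega$. Hence $\Omega^{-1/2}=M_1(M_2^T\Omega^{-1/2})$, where the second factor has operator norm 1. It follows that $\operatorname{tr}\Omega^{-1}\le\|M_1\|_F^2=\sum_k\mu_kW_k$. □

### A.3 The movement of the iterates

Fix a record, with its $\Phi$ and $T$. From now on, $z_0,\dots,z_e$ denote solutions of (2) for this $\Phi$ and a decreasing sequence of polytopes. Their values are $F_0\le\dots\le F_e$. For $j\ge1$ define
$$W_{kj}=1+\max_{i\le j}|u_k(z_i)|,\qquad \Omega_j=\sum_k\frac{\mu_k}{W_{kj}}\,Ta_ka_k^TT,\qquad \Delta_j=T^{-1}(z_j-z_{j-1}).\tag{7}$$
The matrices $\Omega_j$ are nonincreasing in $j$.

**Proposition 6** *If $J\ge1+\log_2e$, where $e\ge1$ is the last index, then*
$$\sum_{j=1}^e\Delta_j^T\Omega_j\Delta_j\le\frac{2A}\kappa,\qquad \operatorname{tr}\Omega_e^{-1}\le\frac{10AJ^2}\kappa .$$

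**Proof.** Proposition 4(c) and the formula for $\varphi''$ give, for $i<j$,
$$\sum_k\mu_k\frac{(u_k(z_j)-u_k(z_i))^2}{1+\max\{|u_k(z_i)|,|u_k(z_j)|\}}\le\frac2\kappa(F_j-F_i).\tag{8}$$
Take $i=j-1$ and sum over $j$. Since $F_e-F_0\le A$, this proves the first claim.

For the second we use the Rademacher–Menshov argument. Put $f_k(j)=(1+|u_k(z_j)|)^{1/2}$. The fraction in (8) is at least $(f_k(j)-f_k(i))^2$.

Every interval $(0,j]$ is a disjoint union of at most $J$ dyadic intervals contained in $(0,e]$. Hence
$$W_{ke}\le2f_k(0)^2+2J\sum_{(i,j]\ \text{dyadic}}(f_k(j)-f_k(i))^2 .$$
Multiply by $\mu_k$ and sum over $k$. Dyadic intervals of one length are disjoint, and there are at most $J$ lengths. By (8), the last term therefore contributes at most $4AJ^2/\kappa$. Moreover
$$\sum_k\mu_kf_k(0)^2\le2d+\Phi(z_0)/\kappa\le3A/\kappa .$$
Proposition 5(c) completes the proof. □

## B Convex feasibility with few substantial iterations

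### B.1 Probes and parameters

Given a master solution $(z,D)$, a *probe* is a point $z+Dg/(2\sqrt d)$, where $g$ is uniform on $\{-1,1\}^d$. Every probe lies in $z+\frac12D\mathbb B$.

For each master solution we draw $k_1$ independent probes, common to all scenarios. Scenario $s$ *accepts* the solution if all these probes lie in $K_s$. Otherwise it *rejects* it. Testing one scenario takes at most $k_1$ calls.

**Observation 7** *If $K_s$ does not contain $z+D\mathbb B/(4\sqrt d)$, then $s$ accepts with probability at most $(29/32)^{k_1}$.*

Indeed, there is then a unit vector $\theta$ such that $\theta^TD^{-1}(x-z)<1/(4\sqrt d)$ on $K_s$. A probe with $\theta^Tg\ge1/2$ lies outside $K_s$. Since $\mathrm E(\theta^Tg)^2=1$ and $\mathrm E(\theta^Tg)^4\le3$, the Paley–Zygmund inequality and symmetry show that this has probability at least $3/32$.

Put $B=\max\{36,\lceil S^{3/4}\rceil\}$. Let $E$ be the least positive integer such that, with $J=73+\lceil\log_2(SB(E+1))\rceil$,
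$$E\ge8SJ,\qquad E\ge2^{12}J^3\Big(\frac{dA^2}{\kappa^2B}\Big)^{1/3}.\tag{9}$$
Thus $E=\widetilde O(d/S^{1/4}+S)$. Further, put
$$\eta=\frac1{12J},\qquad \lambda=\frac{16AJ}{\kappa\eta^2E},\qquad \rho^2=\frac{10\lambda AJ^2}{\kappa B},\qquad \underline m=\frac1{\sqrt{EB}},\qquad \tau=\frac1{128\sqrt d}.$$

There will be $N=\lceil\log_2(1536\,d^2R/r)\rceil$ phases. The sample sizes are
$$k_1=\lceil11\ln(1/\delta')\rceil,\qquad k_2=\lceil(B+1)\ln(1/\delta')\rceil,\qquad\text{where}\quad \delta'=\frac{\delta}{(S+2)N(144A+E+1)} .$$

### B.2 Masses and sampling weights

A phase uses the $\Phi$ and $T$ generated by the preceding record. It produces substantial iterates $z_0,\dots,z_E$ with masses $m_0,\dots,m_E$. Let $V_e$ be the set of scenarios that reject $z_e$. Let $I_s$ be the set of indices $j\ge1$, so far, such that $s$ accepted both $z_{j-1}$ and $z_j$.

Suppose that $z_0,\dots,z_{e-1}$ are fixed, where $e\ge1$, and that the master offers a candidate for $z_e$. Define $\Omega_e$ and $\Delta_e$ by (7), and put $\Lambda_e=\lambda\Omega_e^{-1}$. By Proposition 6,
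$$\Lambda_1\preceq\dots\preceq\Lambda_e,\qquad \operatorname{tr}\Lambda_e\le B\rho^2 .\tag{10}$$

**The mass.** For a tentative mass $m$ put $l_e=m\Delta_e$. For the earlier iterates, $l_j=m_j\Delta_j$. For $s\notin V_{e-1}$ define
$$v_s=\Big(\Lambda_e+\sum_{j\in I_s}l_jl_j^T\Big)^{-1}l_e,\qquad h_s=\Lambda_ev_s,\qquad \gamma_{sj}=l_j^Tv_s\quad(j\in I_s).$$
This splits the new step into a residual and a combination of steps that $s$ has accepted:
$$l_e=h_s+\sum_{j\in I_s}\gamma_{sj}l_j .\tag{11}$$

Let $\widehat m_e\in(0,\infty]$ be the largest $m$ for which

*(i.)* $l_e^T\Lambda_e^{-1}l_e\le\eta^2$, and

*(ii.)* at most $B$ scenarios $s\notin V_{e-1}$ have $|h_s|>\rho$.

We use the mass
$$m_e=\min\{1,\ 2m_{e-1},\ \widehat m_e\}.\tag{12}$$

The *compulsory* scenarios are those in $V_{e-1}$, together with the $B$ others that have the largest $|h_s|$ (all the others, if there are fewer than $B$). The remaining scenarios are *free*. By *(ii.)*, a free scenario has $|h_s|\le\rho$.

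**The accounts.** Each scenario has a vector account $y_{s0}\in\mathbb R^d$ and scalar accounts $y_{s1},\dots,y_{sE}$. Each account has a discount $\nu_{sj}$. All of these are zero at the start of a phase.

The increments belonging to the candidate are $\xi_{s0}=h_s/\rho$, and $\xi_{sj}=\gamma_{sj}/\eta$ for $j\in I_s$. All other increments are zero.

Put $\psi(y)=\exp\sqrt{1+|y|^2}$. For a free scenario define
$$G_s=\sum_j\exp(-\nu_{sj})\,\nabla\psi(y_{sj})^T\xi_{sj},\qquad \pi_s=|G_s|+3\sum_j\exp(-\nu_{sj})\,\psi(y_{sj})\,|\xi_{sj}|^2 .$$
The numbers $\pi_s$ are the sampling weights. If the candidate becomes substantial, then the accounts of each free scenario are updated, for all $j$, as follows:
$$\begin{aligned}
s\in V_e:&\quad y_{sj}\leftarrow y_{sj}+\xi_{sj};\\
s\notin V_e:&\quad y_{sj}\leftarrow y_{sj}-\frac{\operatorname{sign}G_s}{B}\,\xi_{sj},\qquad \nu_{sj}\leftarrow\nu_{sj}+\frac{36}B|\xi_{sj}|^2 .
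\end{aligned}\tag{13}$$
The accounts of compulsory scenarios are unchanged.

### B.3 The method

**Algorithm 8** *An inscribed ellipsoid method with sampled tests.*

*8.0 Initialization.*
Let $P=[-R,R]^d$. The initial record consists of the solution $(0,RI)$ of (2) with $\Phi=0$. Let $p=1$.

*8.1 Starting a phase.*
Generate $\Phi$ and $T$ from the last record. Reset the accounts, the discounts and the sets $I_s$. Let $e=0$.

*8.2 Finding a candidate.*
Solve (2), and draw the probes. If $z$ or a probe lies outside $C$, add to $P$ a cut through that point which is valid for $C$, and repeat this step.

*8.3 Sampled test.*
Test $k_2$ independent, uniformly drawn scenarios.

If $e=0$, let $m_0=\underline m$. If $e\ge1$, compute the quantities of Section B.2, and also test all compulsory scenarios. Unless all $\pi_s$ vanish, further test $k_2$ free scenarios drawn independently with probabilities proportional to $\pi_s$.

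If a tested scenario rejects, add to $P$ one cut that it returned, and go to *8.2*.

*8.4 Substantial iteration.*
Let $(z_e,D_e)=(z,D)$. Test all scenarios with the same probes, obtaining $V_e$. No cuts are added in this step.

If $e\ge1$, apply (13) and update the sets $I_s$. If $e<E$, increment $e$ and go to *8.2*.

*8.5 Ending a phase.*
Let $\omega_e=m_e/\sum_jm_j$ and $X_p=\sum_e\omega_ez_e$. The substantial iterates with these weights form the new record. If $p<N$, increment $p$ and go to *8.1*. Otherwise return
$$\sum_{p=1}^N2^pX_p\Big/\sum_{p=1}^N2^p .$$

The method gives up if $P$ has empty interior, if a phase adds more than $144A$ cuts, or if $|V_e|>B$.

Since $K$ contains a ball, the first two cases do not occur, by Proposition 4(a) and (d). Hence there are at most $N(144A+E+1)$ candidates.

Call a run *regular* if every substantial iterate has the following properties.

*(R1)* $z_e+D_e\mathbb B/(4\sqrt d)\subset K_s$ for each $s\notin V_e$.

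*(R2)* $|V_e|\le S/(B+1)$. In particular, $|V_e|\le B$.

*(R3)* If $e\ge1$, the rejecting free scenarios carry at most a fraction $1/(B+1)$ of the total weight $\sum_s\pi_s$.

For each candidate and scenario, Observation 7 bounds the probability of a failure of *(R1)* by $\delta'$. The scenarios are sampled after the probes are fixed. Hence a candidate that violates *(R2)*, or *(R3)*, passes step *8.3* with probability at most $(1-1/(B+1))^{k_2}\le\delta'$. By a union bound, the run is regular with probability at least $1-\delta$.

Compulsory scenarios always accept a substantial iterate, since they passed step *8.3*. Consequently, no scenario rejects two consecutive substantial iterates of a phase.

### B.4 Analysis of a phase

In this section we consider only substantial iterates. The symbol $I_s$ refers to the set at the end of the phase.

**Proposition 9** *All increments of a free scenario have norm at most 1. For every scenario $s$,*
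$$\sum_{e\in I_s}|\xi_{s0}^{(e)}|^2\le2B,\qquad \sum_{e\in I_s}|\xi_{sj}^{(e)}|^2\le2\quad(j\ge1),$$
*where the superscript indicates the iteration.*

**Proof.** Fix $s$, and put
$$H_e=\sum_{j\in I_s,\ j<e}l_jl_j^T,\qquad M_e=\Lambda_e+H_e,\qquad v_e=M_e^{-1}l_e .$$
For $j\le e$ we have $M_e\succeq\Lambda_j$, so *(i.)* gives $l_j^TM_e^{-1}l_j\le\eta^2$. Hence $|\gamma_{sj}|\le\eta^2$, by the Cauchy–Schwarz inequality. Together with $|h_s|\le\rho$, this proves the first claim.

For $e\in I_s$, the Sherman–Morrison formula gives
$$M_e^{-1}-(M_e+l_el_e^T)^{-1}=\frac{v_ev_e^T}{1+l_e^Tv_e}\succeq\tfrac12v_ev_e^T .\tag{14}$$
All later matrices $M_{e'}$ dominate $M_e+l_el_e^T$. Telescoping gives $\sum_{e\in I_s,\,e>j}v_ev_e^T\preceq2\Lambda_j^{-1}$. Thus $\sum_{e\in I_s,\,e>j}(l_j^Tv_e)^2\le2\eta^2$, which proves the bound for $j\ge1$.

For $j=0$, consider the parallel sum [3]
$$\Pi(\Lambda,H)=\Lambda-\Lambda(\Lambda+H)^{-1}\Lambda .$$
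Its quadratic form at $x$ equals $\min_y\{(x-y)^T\Lambda(x-y)+y^THy\}$. Hence $\Pi$ is nondecreasing in both arguments, and $0\preceq\Pi\preceq\Lambda$.

By (14), adding $l_el_e^T$ to $H_e$ raises $\operatorname{tr}\Pi(\Lambda_e,H_e)$ by at least $\frac12|\Lambda_ev_e|^2$. Therefore
$$\sum_{e\in I_s}|\Lambda_ev_e|^2\le2\operatorname{tr}\Lambda_E\le2B\rho^2 .\qquad\square$$

**Proposition 10** *We have $m_e\ge\underline m$ for all $e$, and $\sum_em_e\ge E/2$. Moreover $|m_0\Delta_1|\le\rho$.*

**Proof.** Try the mass $m=\underline m$ at any $e\ge1$. By Proposition 6 and the choice of $\lambda$, we have $l_e^T\Lambda_e^{-1}l_e\le\eta^2/B$.

Both $|l_e|^2$ and $|h_s|^2$ are at most $\|\Lambda_e\|\;l_e^T\Lambda_e^{-1}l_e$. For $h_s$ this holds because
$$v_s^T\Lambda_ev_s\le l_e^Tv_s\le l_e^T\Lambda_e^{-1}l_e .$$
By (10), both are therefore at most $\rho^2$. This shows that $\widehat m_e\ge\underline m$, hence $m_e\ge\underline m$. It also proves the last claim.

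Call $e$ *capped* if $m_e=\widehat m_e<1$. There are two cases.

If *(i.)* determines the cap, then $\Delta_e^T\Omega_e\Delta_e>\lambda\eta^2$. By Proposition 6, this happens at most $E/(8J)$ times.

If *(ii.)* determines the cap, then $B$ compulsory scenarios outside $V_{e-1}$ have $|\xi_{s0}|\ge1$. The index $e$ enters $I_s$ for each of them. By Proposition 9, this happens at most $2S$ times.

At an index that is not capped, the mass doubles or reaches 1. Since $2^J\underline m\ge1$, we can have $m_e<1$ only if one of the last $J$ indices is capped or equals 0. By (9), the number of such $e$ is at most
$$J\,\big(1+E/(8J)+2S\big)\le E/2 .\qquad\square$$

**Proposition 11** *In a regular run, $|y_{sj}|\le J$ holds for all accounts.*

**Proof.** The function $\ln\psi$ is 1-Lipschitz, and $\nabla^2\psi\preceq2\psi I$. For $|\xi|\le1$ it follows that
$$\psi(y)/3\le\psi(y+\xi)\le\psi(y)+\nabla\psi(y)^T\xi+3\psi(y)|\xi|^2 .\tag{15}$$
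Put $\Psi_s=\sum_j\exp(-\nu_{sj})\,\psi(y_{sj})$.

If a free scenario rejects, then (15) shows that $\Psi_s$ grows by at most $\pi_s$.

Suppose that a free scenario accepts, and put $\sigma=\operatorname{sign}G_s$. We use (15), the inequality $\exp(-t)\le1-t/2$ on $[0,1]$, and $B\ge36$. For each account,
$$\begin{aligned}
\exp\Big(-\frac{36|\xi|^2}B\Big)\,\psi\Big(y-\frac\sigma B\xi\Big)
&\le\psi\Big(y-\frac\sigma B\xi\Big)-\frac6B\psi(y)|\xi|^2\\
&\le\psi(y)-\frac\sigma B\nabla\psi(y)^T\xi-\frac3B\psi(y)|\xi|^2 .
\end{aligned}$$
Thus $\Psi_s$ falls by at least $\pi_s/B$.

By *(R3)*, the rejecting weight is at most $1/B$ times the accepting weight. Hence $\sum_s\Psi_s$ never exceeds its initial value $S(E+1)\exp(1)$.

The discounts of $s$ change only at indices in $I_s$. By Proposition 9, they never exceed 72. Therefore
$$|y_{sj}|\le\ln\psi(y_{sj})\le73+\ln(S(E+1))\le J .\qquad\square$$

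Let $T_{p-1}$ denote the matrix used in phase $p$, and let $T_p$ be the one generated by the record of that phase.

**Proposition 12** *In a regular run, for every phase $p$ and scenario $s$ there is a vector $\varepsilon_{ps}$ such that*
$$X_p-\varepsilon_{ps}+\tau\,T_p\mathbb B\subset K_s,\qquad \varepsilon_{ps}\in\frac\tau2\,T_{p-1}\mathbb B,\qquad |\varepsilon_{ps}|\le2R\sqrt d .$$

**Proof.** Fix $s$, and let $O=\{e\ge1:s\in V_e\}$. At each $e\in O$ the scenario was free, and it had accepted $z_{e-1}$.

By (11), the linear map $(y_0,y_1,\dots,y_E)\mapsto\rho y_0+\eta\sum_{j\in I_s}y_jl_j$ sends the increments of iteration $e$ to $l_e$. Apply it to the final accounts of $s$, which were built by (13). With Proposition 11 we obtain
$$\sum_{e\in O}l_e=\sum_{e\in I_s}c_el_e+\rho\,y_{s0},\qquad |c_e|\le\frac1B+\eta J\le\frac16 .\tag{16}$$

Put $\chi=1$ if $s\in V_0$, and $\chi=0$ otherwise. Define coefficients $\widetilde m_e$ by collecting terms in
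$$\sum_e\widetilde m_ez_e=\sum_em_ez_e-\sum_{e\in O}m_e(z_e-z_{e-1})+\sum_{e\in I_s}c_em_e(z_e-z_{e-1})+\chi\,m_0(z_1-z_0).\tag{17}$$
They have the same sum $M=\sum_em_e$ as the masses.

If $s$ rejects $z_e$, then $\widetilde m_e=0$. Indeed, neither $e$ nor $e+1$ lies in $I_s$, and $e+1\notin O$. If $s$ accepts $z_e$, then (12) and (16) give
$$\widetilde m_e\ge m_e-\tfrac16m_e-\tfrac16\cdot2m_e=m_e/2 .$$

Put $\varepsilon_{ps}=X_p-\sum_e\widetilde m_ez_e/M$. This is the difference of two points of the cube, which gives the third claim.

By (16) and (17),
$$T_{p-1}^{-1}\varepsilon_{ps}=(\rho\,y_{s0}-\chi\,m_0\Delta_1)/M .$$
By Propositions 10 and 11, its norm is at most $2\rho(J+1)/E\le4\rho J/E$. Now
$$\rho^2=\frac{23040\,A^2J^5}{\kappa^2EB},$$
so (9) gives $E^2\ge2^{20}dJ^2\rho^2$. Hence $4\rho J/E\le1/(256\sqrt d)=\tau/2$. This is the second claim.

Let $U$ be the set of indices of the iterates that $s$ accepts. A rejected iterate $z_e$ with $e\ge1$ has at most twice the mass of its accepted predecessor. If $z_0$ is rejected, then $z_1$ is accepted and $m_0\le m_1$. Hence $\sum_{e\in U}\omega_e\ge1/4$.

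By *(R1)* and convexity, $K_s$ contains
$$\sum_{e\in U}\frac{\widetilde m_e}M\Big(z_e+\frac{D_e\mathbb B}{4\sqrt d}\Big)\ \supset\ X_p-\varepsilon_{ps}+\frac1{8\sqrt d}\sum_{e\in U}\omega_eD_e\mathbb B .$$
Proposition 5(a), with $\alpha=1/4$, gives the first claim. □

### B.5 Proof of Theorem 1

**The returned point.** Consider a regular run, and fix $s$. Proposition 12 shows that
$$x_p=X_p-\varepsilon_{ps}+2\varepsilon_{p+1,s}\in K_s\qquad(1\le p<N).$$
By the choice of $N$,
$$2^{1-N}|\varepsilon_{1s}|\le2^{2-N}R\sqrt d\le\frac{\tau r}{3d} .$$
Propositions 5(b) and 12 therefore give
$$x_N=X_N-\varepsilon_{Ns}+2^{1-N}\varepsilon_{1s}\in K_s .$$

In the sum $\sum_p2^px_p$ all the error vectors cancel, leaving $\sum_p2^pX_p$. The returned point is thus a convex combination of points of $K_s$. This holds for every $s$. The point also lies in $C$, because every substantial iterate does. Hence it lies in $K$, and this happens with probability at least $1-\delta$.

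**The number of calls.** The rules for giving up ensure the following counts, whether or not $K$ contains a ball. A phase has at most $144A+E+1$ candidates. Each costs at most $k_1(2B+2k_2)$ calls in step *8.3*. A phase has at most $E+1$ substantial iterations, each costing at most $k_1S$ calls.

Since $B=O(S)$, the total is
$$\widetilde O\big(N(AB+ES)\big)=\widetilde O\big(dS^{3/4}+S^2\big).$$
The number of substantial iterations is at most $N(E+1)=\widetilde O(d/S^{1/4}+S)$. □
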